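\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Tol}{\mathrm{Tol}}
\newcommand{\opt}{\mathrm{opt}}

\title{Importance Sampling Can Make Block-Randomized SGD for\\ CP Decomposition Exponentially Slower than Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-randomized stochastic gradient descent (SGD) computes a CANDECOMP/PARAFAC (CP) decomposition from sampled fibers, and importance sampling is used to reduce the variance of its gradients. We show that this can cost exponential time. For fixed $\gamma\in(0,1/2)$ and large $I$, we construct a nonnegative $I\times I\times I$ tensor and fit it with target rank one, starting from independent, uniformly distributed nonnegative entries. Uniform sampling reaches relative squared error $\gamma$ after $O(I^8)$ draws. Leverage-based sampling, Euclidean-based sampling and even the variance-minimizing distribution keep the error at least $1-\gamma$ for $e^{\Omega(I)}$ draws. Each statement holds with probability at least $1-\gamma$. The lower bound allows all batch sizes and all adaptive scalar step sizes that obey the usual stability condition of weighted SGD. In the same setting, any rule whose variance is within a factor $1+\varepsilon$ of the minimum needs $\Omega(\min\{1/\varepsilon,e^{\Omega(I)}\})$ draws, and some such rule needs only $O(I^8/\varepsilon)$.
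\end{abstract}

\section{Introduction}

A rank-$R$ \emph{CP model} approximates an $N$-way tensor $\X$ by a sum of $R$ outer products,
\[
\X\approx\sum_{r=1}^R a^{(1)}_r\circ a^{(2)}_r\circ\cdots\circ a^{(N)}_r .
\]
The vectors of the $n$-th mode form the \emph{factor matrix} $A^{(n)}$; see \cite{KB} for background and applications. When all other factor matrices are fixed, fitting $A^{(n)}$ is a least squares problem. Its coefficient matrix is a Khatri--Rao product (KRP), and its right-hand sides are the mode-$n$ fibers of $\X$.

Many algorithms save work by sampling these fibers. Battaglino et al.\ \cite{BBK} sample them uniformly within alternating least squares (ALS). Cheng et al.\ \cite{CPPL} and Larsen and Kolda \cite{LK} use products of the leverage scores of the factor matrices. Malik \cite{Malik} samples from a distribution closer to the leverage scores of the KRP, and Bharadwaj et al.\ \cite{BMM} sample from those scores exactly. Fu et al.\ \cite{Fu} replace each solve by one stochastic gradient step in a random mode, with uniformly sampled fibers. Yu and Li \cite{YL} equip that method with leverage-based and Euclidean-based sampling, and call the result \texttt{BrawsCPD}. They compute the variance of its gradient and the distribution that minimizes it, which they set aside only because of its cost. It is therefore natural to try to improve their method by moving closer to this distribution. The same aim guides much of the general literature on importance sampling for SGD \cite{ZZ,KF}.

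Some drawbacks of importance sampling are known for fixed convex problems. Ma et al.\ \cite{MMY} show that small leverage scores can inflate the variance. The bound of Needell et al.\ \cite{NSW} for weighted SGD deteriorates when some rows are very short. Both papers repair this by mixing with the uniform distribution, a device that also appears in \cite{Hes}. These drawbacks come from excess variance, so they do not affect the variance-minimizing distribution. For nonconvex problems, the guarantees in \cite{KR} support importance sampling, but they concern the size of the gradient and not the quality of the fit.

In this work we give an example on which minimizing the variance is exponentially worse than sampling uniformly. The tensor has order three, rank at most four, and is close to rank one. Its nonzero entries lie between $I^{-5/2}$ and a constant. We take target rank one and a random start with independent, uniformly distributed nonnegative entries. The following statements hold with any prescribed probability below one.
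\begin{enumerate}
\item With either strategy of \cite{YL}, or with the optimal distribution, the method captures only a small fraction of the tensor during its first $e^{\Omega(I)}$ draws. This holds for all batch sizes and all stable scalar step sizes, even adaptive ones. Rules within $\varepsilon$ of these distributions need $\Omega(\min\{1/\varepsilon,e^{\Omega(I)}\})$ draws (Theorem~\ref{thm:main}).
\item Every rule that reserves a fraction $\varepsilon$ of its probability for uniform sampling reaches a small error after $O(I^8/\varepsilon)$ draws, with a suitable constant step size (Theorem~\ref{thm:upper}).
\end{enumerate}
At target rank one the strategies of \cite{YL} coincide with exact leverage score sampling. The lower bound therefore also applies when the sampler of \cite{BMM} is used in this method. To our knowledge, no exponential separation of this kind between variance-minimizing and uniform sampling has been published.

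The construction draws on two earlier ideas. Du et al.\ \cite{Du} slow down gradient descent by letting the time spent near one saddle point shrink the coordinate needed to leave the next, and they compound this effect along a long chain of saddles. Ziyin et al.\ \cite{Ziyin} show, for a fixed sampling distribution and large enough steps, that SGD can be attracted by saddles at which its noise vanishes. In our example a single waiting period suffices and small steps do not help, because the sampling probability shrinks together with the coordinate.

Section~\ref{sec:prelim} recalls the method. Section~\ref{sec:instance} defines the sampling strategies and the tensor. The lower and upper bounds are proved in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

From now on $N=3$, $R=1$ and $\X\in\R^{I\times I\times I}$. Norms are Euclidean or Frobenius. For $\theta=(a,b,c)$ put
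\[
f(\theta)=\tfrac12\|\X-a\circ b\circ c\|^2,\qquad \Tol(\theta)=2f(\theta)/\|\X\|^2 .
\]
We write formulas for mode 1; the other modes are obtained by permuting the factors. The KRP is the vector $z=c\otimes b\in\R^{I^2}$. Let $x_j\in\R^I$ be the $j$-th mode-1 fiber and $r_j=x_j-z_ja$ its residual, so that $\nabla_af=-\sum_jz_jr_j$.

Algorithm~\ref{alg} is \texttt{BrawsCPD} with the distributions, batch sizes and step sizes left free. A constant normalization of the gradient is absorbed into the step size.

\begin{algorithm}[h]
\caption{Block-randomized weighted SGD \cite{Fu,YL} with target rank one}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,1,2,\dots$}
\State From $\X$ and the history, choose $\alpha_t\ge0$ and, for each mode, a batch size $B$ and a distribution $p$
\State Draw a mode uniformly from $\{1,2,3\}$; suppose it is mode 1
\State Draw $j_1,\dots,j_B$ independently from $p$, and set $G=\frac1B\sum_{k=1}^B z_{j_k}r_{j_k}/p_{j_k}$
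\State Obtain $\theta_{t+1}$ from $\theta_t$ by replacing $a$ with $a+\alpha_tG$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Variance {\cite[Theorems 10 and 11]{YL}}]\label{lem:var}
Suppose that $p_j>0$ whenever $z_jr_j\ne0$. Given the history and the mode, $\E G=-\nabla_af$ and
\[
\E\|G+\nabla_af\|^2=\frac1B\Big(\sum_j\frac{z_j^2\|r_j\|^2}{p_j}-\|\nabla_af\|^2\Big),
\]
with the convention $0/0=0$. Let $S=\sum_j|z_j|\|r_j\|$. If $S>0$, the sum is minimized by $p^{\opt}_j=|z_j|\|r_j\|/S$, and its minimum is $S^2$.
\end{lemma}

\begin{definition}[Stable Step Sizes]\label{def:stable}
The step sizes are \emph{stable} if $\alpha_tz_j^2\le p_j$ for every iteration, every mode and every $j$.
\end{definition}

The number $z_j^2/p_j$ is the curvature of the $j$-th reweighted term. Stability is thus the non-strict form of the standard step size condition for weighted SGD \cite[Theorem 2.1 and Section 3]{NSW}.

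We also need some notation for expected increments. For a sequence $\varphi_t$ determined by the history, define its \emph{drift} $\Lg\varphi_t$ by
\[
\E[\varphi_{t+1}\mid\text{history}]=\varphi_t+\tfrac{\alpha_t}3\,\Lg\varphi_t .
\]
Thus $\Lg\varphi$ is the sum, over the three modes, of the expected increment divided by $\alpha_t$. Iterations with $\alpha_t=0$ change nothing and are ignored in drift computations. Given a stopping time $\tau$, possibly infinite, write $\langle\chi\rangle=\sum_{t<\tau}\frac{\alpha_t}3\chi_t$. If $\varphi,\chi,\chi'\ge0$ and $\Lg\varphi_t\le-\chi_t+\chi'_t$ for $t<\tau$, then, for a fixed start,
\begin{equation}\label{eq:stop}
\E[\varphi_\tau;\,\tau<\infty]+\E\langle\chi\rangle\le\varphi_0+\E\langle\chi'\rangle .
\end{equation}
To see this, sum the increments up to $\min\{t,\tau\}$, and let $t\to\infty$ using Fatou's lemma and monotone convergence.

\section{Sampling Strategies and Hard Instance}\label{sec:instance}

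\subsection{Sampling strategies}

The leverage scores of a nonzero vector are its normalized squared entries. Hence the leverage-based and Euclidean-based product distributions of \cite{YL} both equal
\[
q_j=z_j^2/\|z\|^2,
\]
which is also the exact leverage score distribution of the KRP. For $p=q$, stability reads $\alpha_t\le1/\|z\|^2$. It permits every step up to the one that solves the sampled least squares problem exactly.

\begin{definition}[$\varepsilon$-Importance Rule]\label{def:rule}
Let $\varepsilon\in[0,1]$. A rule for choosing the distributions in Algorithm~\ref{alg} is an \emph{$\varepsilon$-importance rule} if, at every iteration and for every mode with $z\neq0$, at least one of the following holds:
\[
\text{(S1)}\quad\frac12\sum_j|p_j-q_j|\le\varepsilon,\qquad\qquad
\text{(S2)}\quad\sum_j\frac{z_j^2\|r_j\|^2}{p_j}\le(1+\varepsilon)S^2 .
\]
\end{definition}

Both $q$ and $p^{\opt}$ give $0$-importance rules. Condition (S1) holds whenever $p\ge(1-\varepsilon)q$. By Lemma~\ref{lem:var}, condition (S2) holds whenever the variance is at most $1+\varepsilon$ times its minimum.

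\subsection{Hard instance}

Fix $\gamma\in(0,1/2)$. Throughout, $I$ is large in terms of $\gamma$, and $C$ denotes positive constants that depend only on $\gamma$. Put
\[
\lambda=10/\sqrt\gamma,\qquad\rho=(I-2)^{-1/2},\qquad\delta=\rho^3 .
\]
Let $e_1,e_2$ be the first two coordinate vectors of $\R^I$, let $u=\rho\,(0,0,1,\dots,1)^{\intercal}$, and let $v=u+e_1$. The vectors $u,e_1,e_2$ are orthonormal. Our tensor is
\begin{equation}\label{eq:X}
\X=\lambda\,e_2\circ e_2\circ e_1+\Y,\qquad
\Y=u\circ u\circ u+e_1\circ e_1\circ v+\delta\,v\circ v\circ v .
\end{equation}
We call the first term the \emph{spike}. It is orthogonal to $\Y$, and $\|\Y\|^2=3+O(\delta)\le4$. The spike alone therefore has $\Tol\le4/\lambda^2<\gamma$.

The entries of $\theta_0$ are independent and uniform on $[0,3\rho/2]$. The length of this interval is only a normalization. Replacing $(\X,\theta,\alpha_t)$ by $(k^3\X,k\theta,k^{-4}\alpha_t)$ preserves the iteration, the error $\Tol$ and both definitions. So all results hold for a multiple of $\X$ with initial entries uniform on $[0,1]$.

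\begin{remark}
The design can be explained informally by setting $\delta=0$. The factors first fit $u\circ u\circ u$. There $a_1$ and $b_1$ have size about $\rho$ and neither grow nor shrink to first order, so leaving takes a total step length of order $I$. Meanwhile $a_2$ and $b_2$ decay geometrically. The next stationary point, $e_1\circ e_1\circ v$, is a strict saddle whose unstable direction lies in the coordinates $a_2,b_2$. Uniform sampling restores these coordinates at a geometric rate. Importance sampling has by then almost stopped drawing the only fibers that can restore them. The term with $\delta$ keeps $S$ away from zero, so that $p^{\opt}$ neglects those fibers too.
\end{remark}

We call $\{3,\dots,I\}$ the \emph{bulk}. A \emph{bulk fiber} has both of its fixed indices in the bulk. The \emph{spike fibers} are the three fibers through the entry $(2,2,1)$. For $y\in\R^I$ write
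\[
y_0=u^{\intercal}y,\qquad \hat y=\rho^{-1}\max_{i\ge3}y_i\ \ge y_0 .
\]
In particular $x_{j0}=u^\intercal x_j$, while $x_{j1}$ is the first entry of $x_j$. The fibers can be read off from \eqref{eq:X}:
\begin{itemize}
\item every bulk fiber equals $\rho^2(u+\delta v)$;
\item the spike fiber is $\lambda e_2$ in modes 1 and 2, and $\lambda e_1$ in mode 3;
\item every other fiber is a nonnegative multiple of $e_1+\delta v$ or of $v$. The fiber with fixed indices $(1,1)$ is $e_1+\delta v$ in modes 1 and 2, and $(1+\delta)v$ in mode 3.
\end{itemize}

Call the start \emph{good} if each initial factor $y$ satisfies
\[
|y_0-\tfrac34|\le I^{-1/3},\qquad\big|\|y\|^2-\tfrac34\big|\le I^{-1/3},\qquad\hat y\ge1,\qquad y_1,y_2\ge\delta .
\]
The probability of a good start tends to one. This follows from Chebyshev's inequality for the first two conditions and is immediate for the others.

Put $w_j=\alpha_tz_j^2/p_j$, with $w_j=0$ when $z_j=0$. For a stable step, $w_j\in[0,1]$. The updated factor is
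\begin{equation}\label{eq:update}
a'=(1-w)a+g,\qquad w=\frac1B\sum_{k}w_{j_k}\in[0,1],\qquad g=\frac{\alpha_t}B\sum_k\frac{z_{j_k}}{p_{j_k}}x_{j_k}.
\end{equation}
For any set $\mathcal J$ of fibers, the part of $w$ contributed by draws from $\mathcal J$ has mean $\alpha_t\sum_{j\in\mathcal J}z_j^2$.

\begin{lemma}\label{lem:cone}
For a good start and stable step sizes, each factor $y$ always satisfies $y\ge0$, $\hat y\le3y_0$ and $y_1\ge\frac\delta2y_0$. Moreover, $c_2$ never increases.
\end{lemma}

\begin{proof}
The three conditions define a convex cone. It contains the initial factors and all fibers, so \eqref{eq:update} preserves it. The last claim holds because every mode-3 fiber has second entry zero.
\end{proof}

\section{Theoretical Properties}\label{sec:theory}

We first show that the spike cannot be fitted before $a_2$ and $b_2$ have become exponentially small, whatever the sampling rule. We then show that importance sampling does not recover from this, whereas sampling with a uniform component succeeds.

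\subsection{Decay of the spike coordinates}

For a factor $y$ put $\psi_y=1-y_0/\hat y\in[0,1]$, with $\psi_y=0$ if $\hat y=0$. This measures how far $y$ is from being constant on the bulk. Define
\begin{gather*}
m=a_0b_0c_0,\qquad\hat m=\hat a\hat b\hat c,\qquad\ell=(1-\hat m)_+,\qquad\psi=\psi_a+\psi_b+\psi_c,\\
W=1+a_0^2+b_0^2+c_0^2,\qquad V=a_0a_1+b_0b_1,\qquad H=a_2+b_2 .
\end{gather*}
Since $m=\hat m(1-\psi_a)(1-\psi_b)(1-\psi_c)$, Lemma~\ref{lem:cone} gives
\begin{equation}\label{eq:m}
\hat m\le27m,\qquad\hat m-m\le\hat m\psi,\qquad1-m\le\ell+\psi .
\end{equation}
Let $D^a=-\nabla_af$ and $D^b=-\nabla_bf$. From \eqref{eq:X},
\[
D^a=b_0c_0\,u+b_1(c_0+c_1)\,e_1+\lambda b_2c_1\,e_2+\delta(b_0+b_1)(c_0+c_1)\,v-\|b\|^2\|c\|^2a,
\]
and $D^b$ is obtained by exchanging $a$ and $b$. Consequently
\begin{equation}\label{eq:Q}
\begin{aligned}
Q&:=(a_0D^a_1-a_1D^a_0)+(b_0D^b_1-b_1D^b_0)\\
&\phantom{:}=(a_0b_1+a_1b_0)\,c_1+2\delta(c_0+c_1)(a_0b_0-a_1b_1).
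\end{aligned}
\end{equation}

Set $K=\exp(10^6/\gamma)$ and $\kappa=1/(2\cdot54^2K)$. For $s\in[\rho,1]$, consider the region
\[
\mathcal D=\big\{W\le K,\quad\ell\le\tfrac12,\quad c_1\le\kappa/\lambda,\quad\max\{a_1,b_1,a_2,b_2,c_2\}\le s\big\}.
\]
By \eqref{eq:m}, the first two conditions alone imply, for every mode,
\begin{equation}\label{eq:bounds}
m\ge\frac1{54},\qquad\frac1{54K}\le a_0,b_0,c_0\le\sqrt K,\qquad\|z\|^2\ge\frac{m^2}{K}\ge2\kappa .
\end{equation}
For an iterate in $\mathcal D$, the norms of the factors are at most $C$ by Lemma~\ref{lem:cone}. Summing the stability condition over $j$ gives $\alpha_t\le1/\|z\|^2\le C$.

\begin{lemma}[Drift Bounds]\label{lem:drift}
For a good start, stable step sizes and $\theta_t\in\mathcal D$, the following hold with $C$ independent of $s$:
\begin{align*}
&\text{\rm(a)}\ \ \Lg H\le-\kappa H, &&\text{\rm(b)}\ \ \Lg c_1\le-\kappa c_1+Cs^2,\\
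&\text{\rm(c)}\ \ \Lg\ell\le-\kappa\ell+C(s^2+c_1), &&\text{\rm(d)}\ \ \Lg\psi\le-\psi/(54^2W),\\
&\text{\rm(e)}\ \ \Lg\log W\le6\psi/W+C(\ell+s^2), &&\text{\rm(f)}\ \ \Lg V\le C(\psi+\ell+c_1)V+C\delta .
\end{align*}
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_t$, and note that $\delta\le s^2$. Unbiasedness gives
\begin{align*}
\Lg H&=\lambda c_1H-\|b\|^2\|c\|^2a_2-\|a\|^2\|c\|^2b_2,\\
\Lg c_1&=a_1b_1+\lambda a_2b_2+\delta(a_0+a_1)(b_0+b_1)-\|a\|^2\|b\|^2c_1 .
\end{align*}
With \eqref{eq:bounds}, this proves (a) and (b). In the rest of the proof we condition on an update of $a$, and primes denote updated values.

\emph{Proof of (c) and (d).} Let $\tilde w\le w$ be the part of $w$ contributed by bulk fibers. A bulk fiber has $x_{j0}\ge\rho^2$ and $z_j\le\rho^2\hat b\hat c$, so $g_0\ge\tilde w/(\hat b\hat c)$. Since $g$ is constant on the bulk, $\hat a'=(1-w)\hat a+g_0$. Hence
\begin{equation}\label{eq:mhat}
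\hat m'\ge(1-w)\hat m+\tilde w .
\end{equation}
It follows that $\ell'\le(1-w)\ell+(w-\tilde w)$. Here $\E w\ge2\kappa\alpha$, and
\[
\E(w-\tilde w)=\alpha\sum_{j\text{ not bulk}}z_j^2\le C\alpha(s^2+c_1).
\]
The same bounds hold in the other modes, which proves (c).

If $w<1$, then $\hat a'-a_0'=(1-w)(\hat a-a_0)$ and \eqref{eq:mhat} give
\[
\psi_a'=\psi_a\frac{(1-w)\hat m}{\hat m'}
\le\psi_a\Big(1-\frac{\tilde w}{(1-w)\hat m+\tilde w}\Big)
\le\psi_a\Big(1-\frac{\tilde w}{\max\{\hat m,1\}}\Big).
\]
If $w=1$, then $\psi_a'=0$ and the last bound still holds. The Cauchy--Schwarz inequality gives $\E\tilde w\ge\alpha b_0^2c_0^2\ge\alpha m^2/W$. Also $\max\{\hat m,1\}\le2\hat m\le54m$. So $\psi_a$ decreases in expectation by at least $\alpha\psi_am/(54W)$. Summing over the modes and using $m\ge1/54$ proves (d).

\emph{Proof of (e).} Write $a_0'=\tilde a_0+\bar g$, where $\bar g\ge0$ is the part of $g_0$ contributed by fibers that are not bulk fibers. In every mode,
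\[
\E\bar g=\alpha\sum_{j\text{ not bulk}}z_jx_{j0}\le C\alpha(\delta+a_1b_1)\le C\alpha s^2 .
\]
The number $\tilde a_0$ is the batch average of $(1-w_j)a_0+w_j\xi_j$, where $\xi_j=x_{j0}/z_j$ for bulk fibers with $z_j>0$, and $\xi_j=0$ otherwise. Convexity of the square and \eqref{eq:m} give
\[
\E\tilde a_0^2-a_0^2\le\alpha\Big(\sum_{j\text{ bulk}}x_{j0}^2-a_0^2\|z\|^2\Big)
\le\alpha\big((1+\delta)^2-m^2\big)\le\alpha(3\delta+2\ell+2\psi).
\]
Let $\tilde W=W-a_0^2+\tilde a_0^2$. Then $\sqrt{W'}\le\sqrt{\tilde W}+\bar g$. Since $W\ge1$,
\[
\log\frac{W'}W\le2\Big(\sqrt{W'/W}-1\Big)\le\frac{\tilde W-W}W+2\bar g .
\]
Taking expectations and summing over the modes proves (e).

\emph{Proof of (f).} Only modes 1 and 2 change $V$. The expected increment of $a_0a_1$, divided by $\alpha$, is
\[
(a_0D^a_1-a_1D^a_0)+\big[\,2a_1D^a_0+\alpha\E(G_0G_1)\,\big].
\]
Because the draws are independent, the term in square brackets equals
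\begin{equation}\label{eq:bracket}
\frac1B\sum_jr_{j0}\big((2-w_j)a_1z_j+w_jx_{j1}\big)+\Big(1-\frac1B\Big)D^a_0\,(2a_1+\alpha D^a_1).
\end{equation}
Put $P=\sum_jz_j(r_{j0})_+$, so that $D^a_0\le P$. Since $r_{j0}\le x_{j0}$, the sum in \eqref{eq:bracket} is at most
\[
2a_1P+\sum_jx_{j0}x_{j1}=2a_1P+3\delta+4\delta^2 .
\]
Also $0\le2a_1+\alpha D^a_1\le C(a_1+b_1+\delta)$, because $\alpha\|z\|^2\le1$ and $\alpha\le C$. As $a_1+b_1\le CV$, expression \eqref{eq:bracket} is at most $C(V+\delta)P+C\delta$.

It remains to bound $P$. The term $\delta\,v\circ v\circ v$ contributes at most $C\delta$. For a bulk fiber, both $\rho^2$ and $a_0z_j$ are at most $\rho^2\max\{\hat m,1\}=\rho^2(\hat m+\ell)$. Therefore
\[
P\le C\delta+\sum_{j\text{ bulk}}z_j\big(\rho^2(\hat m+\ell)-a_0z_j\big)
\le C\delta+b_0c_0(\hat m+\ell-m)\le C(\delta+\ell+\psi).
\]
Mode 2 is symmetric. The two terms outside the square brackets add up to $Q$, and \eqref{eq:Q} gives $Q\le Cc_1V+C\delta$. Since $V$, $\ell$ and $\psi$ are bounded on $\mathcal D$, (f) follows.
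\end{proof}

\begin{theorem}[Decay]\label{thm:decay}
There is $\kappa_1>0$, depending only on $\gamma$, with the following property for large $I$. Run Algorithm~\ref{alg} on \eqref{eq:X} from a good start, with arbitrary distributions and batch sizes and with stable step sizes. Then there is a stopping time $\tau$ such that $a_2\le a_0/\lambda$ at all times $t<\tau$. With probability at least $1-0.6\gamma$, either $\tau=\infty$ or $\theta_\tau$ satisfies
\begin{equation}\label{eq:decay}
y_1\le y_0\ \ (y=a,b,c),\qquad a_2\le ha_0,\qquad b_2\le hb_0,\qquad c_2\le c_0,
\end{equation}
where $h=e^{-\kappa_1I}$.
\end{theorem}

\begin{proof}
Take $s=L\rho$ and $T=\zeta/s^2$. The constants $L\ge1$ and $\zeta\in(0,1]$ are chosen below in terms of $\gamma$, and no constant $C$ depends on them. Let $A_t=\sum_{k<t}\alpha_k/3$, and let $\tau$ be the first time at which $\theta_t\notin\mathcal D$ or $A_t\ge T$. For large $I$ we have $s\le1/(54K\lambda)$, so $a_2\le a_0/\lambda$ on $\mathcal D$. We also have $\langle1\rangle\le T+C\le2T$, and hence $\langle s^2\rangle\le2\zeta$. In this proof, expectations of quantities at time $\tau$ are restricted to $\{\tau<\infty\}$.

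Initially $c_1\le\zeta$, $\ell=0$, $\psi\le3$ and $W\le4$. Apply \eqref{eq:stop} to (b), then to (c), then to (d). This gives
\[
\E c_1(\theta_\tau)+\E\langle c_1\rangle\le C\zeta,\qquad
\E\ell_\tau+\E\langle\ell\rangle\le C\zeta,\qquad\E\langle\psi\rangle\le C .
\]
By (d) and (e), the nonnegative function $\log W+6\cdot54^2\psi$ has drift at most $C(\ell+s^2)$. Thus
\[
\E\log W_\tau\le\log4+18\cdot54^2+C\zeta .
\]
Choose $\zeta$ small enough that this is at most $10^5$, and that Markov's inequality bounds the probability of each of the events
\begin{equation}\label{eq:bad1}
W_\tau>K,\qquad\ell_\tau>\tfrac12,\qquad c_1(\theta_\tau)>\kappa/\lambda
\end{equation}
by $\gamma/10$.

By (a), the sequence $H_te^{\kappa A_t}$ has nonpositive drift before $\tau$, and $H_0\le3\rho$. Let $C_1$ be the constant in (f). The sequence
\[
M_t=V_t\exp\Big(-C_1\sum_{k<t}\frac{\alpha_k}3(\psi+\ell+c_1)(\theta_k)\Big)
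\]
has drift at most $C_1\delta$ before $\tau$. Since $V_0\le3\rho$ and $\delta T\le\rho$, we get $\E M_\tau\le C\rho$. So there is a constant $C_2$, independent of $L$, such that each of the events
\begin{equation}\label{eq:bad2}
H_\tau>\frac{30\rho}\gamma e^{-\kappa A_\tau},\qquad M_\tau>C_2\rho,\qquad\langle\psi+\ell+c_1\rangle>C_2
\end{equation}
has probability at most $\gamma/10$. Put $L=\max\{30/\gamma,\ 54KC_2e^{C_1C_2}\}$.

Suppose that $\tau<\infty$ and that none of the six events in \eqref{eq:bad1} and \eqref{eq:bad2} occurs. Then \eqref{eq:bounds} holds at time $\tau$, so $a_1+b_1\le54KV_\tau\le s$. Also $H_\tau\le s$, and $c_2\le3\rho/2\le s$ by Lemma~\ref{lem:cone}. Hence $\theta_\tau\in\mathcal D$, and the definition of $\tau$ forces $A_\tau\ge T$. It follows that
\[
\max\{a_2/a_0,\ b_2/b_0\}\le54Ks\,e^{-\kappa T}\le e^{-\kappa\zeta(I-2)/L^2}.
\]
We may therefore take $\kappa_1=\kappa\zeta/(2L^2)$. The other inequalities in \eqref{eq:decay} hold throughout $\mathcal D$, because $s$ and $\kappa/\lambda$ are at most $1/(54K)$.
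\end{proof}

\subsection{Lower bound for importance sampling}

The next lemma bounds the probability of drawing a spike fiber at iterates that satisfy
\begin{equation}\label{eq:trap}
y_1\le\tfrac2\delta y_0\ \ (y=a,b,c),\qquad a_2\le ha_0,\qquad b_2\le hb_0,\qquad c_2\le c_0 .
\end{equation}
Put $\kappa_2=\kappa_1/2$.

\begin{lemma}\label{lem:prob}
Suppose that the factors satisfy \eqref{eq:trap} and the three inequalities of Lemma~\ref{lem:cone}. Consider a mode with $z\ne0$, and let $j_*$ index its spike fiber. If $p$ satisfies {\rm(S1)} or {\rm(S2)}, then $p_{j_*}\le\varepsilon+2e^{-\kappa_2I}$.
\end{lemma}

\begin{proof}
In the three modes, $z_{j_*}$ equals $b_2c_1$, $a_2c_1$ and $a_2b_2$. So $z_{j_*}\le h\|z\|$ and $q_{j_*}\le h^2$. This settles case (S1).

For (S2) we first bound $S$ from below. As usual, $a$ denotes the factor being updated. Each factor satisfies
\[
\|y\|\le\hat y+y_1+y_2\le4y_0+y_1\le\min\{3y_0/\delta,\ 9y_1/\delta\}.
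\]
Hence $y_1$ and the largest bulk entry of $y$, which is at least $\rho y_0$, are both at least $\delta^2\|y\|$. So $z_j\ge\delta^4\|z\|$ for the fiber $(1,1)$ and for some bulk fiber. These two fibers have norm at least $\rho^2$, and the lines they span meet at an angle of at least $\pi/6$. One of them is therefore at distance at least $\rho^2\sin(\pi/12)\ge\delta$ from the span of $a$. Its residual has norm at least $\delta$, and so
\[
S\ge\delta^5\|z\| .
\]
Next, $\|a\|\|z\|^2\le\sum_jz_j(\|r_j\|+\|x_j\|)\le S+\|\X\|\|z\|$. For large $I$ this gives
\[
p^{\opt}_{j_*}\le\frac{\lambda h\|z\|+h^2\|a\|\|z\|^2}S\le h^2+2h\|\X\|\delta^{-5}\le e^{-\kappa_2I}.
\]
Finally, the Cauchy--Schwarz inequality and (S2) yield
\[
(1-p^{\opt}_{j_*})^2S^2=\Big(\sum_{j\ne j_*}z_j\|r_j\|\Big)^2\le(1-p_{j_*})(1+\varepsilon)S^2 .
\]
Thus $p_{j_*}\le\varepsilon+2p^{\opt}_{j_*}$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
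For every $\gamma\in(0,1/2)$ there are $\kappa_2>0$ and $I_0$ such that the following holds for $I\ge I_0$ and $\varepsilon\in[0,1]$. Run Algorithm~\ref{alg} on the tensor \eqref{eq:X}, with initial entries independent and uniform on $[0,3\rho/2]$. Use any $\varepsilon$-importance rule, any batch sizes and any stable step sizes. Then, with probability at least $1-\gamma$, every iterate computed from at most
\[
n_*=\frac\gamma{30}\min\Big\{\frac1\varepsilon,\ e^{\kappa_2I}\Big\}
\]
draws satisfies $\Tol(\theta_t)\ge1-\gamma$.
\end{theorem}

\begin{proof}
We first show that it suffices to have $a_2\le a_0/\lambda$. Put $\sigma=\|a\|\|b\|\|c\|$. Under this condition, the inner product of $\X$ with $a\circ b\circ c$ is at most $(1+\|\Y\|)\sigma\le3\sigma$. Hence
\[
2f\ge\|\X\|^2-6\sigma+\sigma^2\ge\|\X\|^2-9,
\]
and $\Tol\ge1-9/\lambda^2\ge1-\gamma$.

The start is good with probability at least $1-\gamma/10$. Given a good start, let $\tau$ be as in Theorem~\ref{thm:decay}. All iterates before $\tau$ have $a_2\le a_0/\lambda$. Now condition on a history up to a finite time $\tau$ for which \eqref{eq:decay} holds. Then \eqref{eq:trap} holds at time $\tau$.

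Call a draw \emph{useful} if it returns a spike fiber with $z_{j_*}>0$. Every fiber $x$ other than the spike fibers has first entry at most $\frac2\delta u^\intercal x$ and second entry zero. By \eqref{eq:update}, the inequalities \eqref{eq:trap} therefore persist until the first useful draw after $\tau$. In particular, $a_2\le ha_0\le a_0/\lambda$ until then.

By Lemma~\ref{lem:prob}, each draw up to that moment is useful with conditional probability at most $\varepsilon+2e^{-\kappa_2I}$. So the first $\lfloor n_*\rfloor$ draws after $\tau$ contain a useful one with probability at most $n_*(\varepsilon+2e^{-\kappa_2I})\le\gamma/10$. The total probability of failure is at most $0.1\gamma+0.6\gamma+0.1\gamma<\gamma$.
\end{proof}

\begin{remark}
Stability does not force zero steps for $p^{\opt}$. If all inequalities in Definition~\ref{def:stable} are kept strict, then $w<1$, and almost surely each factor stays positive and nonconstant on the bulk. No residual $r_j$ then vanishes, so positive stable steps always exist. The proof also does not use any smallness of the steps beyond stability. It counts only the draws made after $\tau$, and during that period it needs only $w\le1$.
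\end{remark}

\begin{remark}
Theorem 9 of \cite{YL} states an error bound of order $1/t$ relative to a solution computed by ALS. Theorem~\ref{thm:main} shows that such a bound cannot be strengthened to $\E\,\Tol(\theta_t)-\min\Tol\le\mathrm{poly}(I)/t$. This remains impossible with $p^{\opt}$, with any batch sizes polynomial in $I$, and with any stable step sizes. Guarantees of approximate stationarity are not contradicted, since a saddle point satisfies them.
\end{remark}

\subsection{Upper bound for sampling with a uniform component}

Put $d=1/(32\lambda)$. Let $\mathcal K$ be the set of nonnegative $\theta$ such that $2f(\theta)\le\|\X\|^2-\frac14$ and any two of $\|a\|^2,\|b\|^2,\|c\|^2$ differ by at most $d$. As before, $\sigma=\|a\|\|b\|\|c\|$.

On $\mathcal K$ we have $\sigma^2+\frac14\le2\|\X\|\sigma\le4\lambda\sigma$, so $1/(16\lambda)\le\sigma\le4\lambda$. The largest squared norm is at least $\sigma^{2/3}\ge2d$. Hence the three squared norms are within a factor of two of one another, and all norms lie in $[1/C,C]$.

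The quantity
\[
\Lambda=2\lambda c_1-(\|a\|^2+\|b\|^2)\|c\|^2
\]
will bound the growth rate of $a_2b_2$ from below. We first show that it is positive wherever the gradient is small and the fit is poor.

\begin{lemma}\label{lem:static}
There is $\eta>0$, depending only on $\gamma$, such that for large $I$ every $\theta\in\mathcal K$ with $\|\nabla f\|\le\eta\delta$ and $2f>4$ satisfies $\Lambda\ge2\|c\|$.
\end{lemma}

\begin{proof}
Take $\eta$ small and $I$ so large that $\delta\le\eta$. Write $\approx$ for equality up to an error of norm at most $C\eta$, with $C$ independent of $\eta$. The bound on the gradient gives
\begin{align}
\|b\|^2\|c\|^2\,a&\approx b_0c_0\,u+b_1(c_0+c_1)\,e_1+\lambda b_2c_1\,e_2,\label{eq:sa}\\
\|a\|^2\|c\|^2\,b&\approx a_0c_0\,u+a_1(c_0+c_1)\,e_1+\lambda a_2c_1\,e_2,\label{eq:sb}\\
\|a\|^2\|b\|^2\,c&\approx(a_0b_0+a_1b_1)\,u+(a_1b_1+\lambda a_2b_2)\,e_1 .\label{eq:sc}
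\end{align}
By \eqref{eq:sc}, $c\approx c_0u+c_1e_1$, so $c_0+c_1\ge\|c\|/2$. The definition of $Q$ gives $Q\le C\eta\delta$, and \eqref{eq:Q} then yields $a_0b_0\le a_1b_1+C\eta$. Using \eqref{eq:sc} again, we get $c_0\le2c_1+C\eta$. Thus $\|c\|\le\sqrt5\,c_1+C\eta$, and so $c_1\ge0.4\|c\|$. Since $\|a\|^2+\|b\|^2\le3\|a\|\|b\|$ on $\mathcal K$,
\[
\Lambda\ge(0.8\lambda-3\sigma)\|c\| .
\]
As $\lambda\ge10$, this proves the claim when $\sigma\le2$.

Suppose that $\sigma>2$. Put $\mu_0=c_0$ and $\mu_1=c_0+c_1$, so that $\mu_i^2\le2\|c\|^2$. Eliminating $b_i$ from \eqref{eq:sa} and \eqref{eq:sb} gives $(\sigma^2\|c\|^2-\mu_i^2)a_i\approx0$ for $i=0,1$. Hence $a_0,a_1\approx0$, and likewise $b_0,b_1\approx0$. The three equations now give $a\approx a_2e_2$, $b\approx b_2e_2$, $c\approx c_1e_1$ and $a_2b_2c_1\approx\lambda$. So $2f\approx\|\Y\|^2\approx3$, which contradicts $2f>4$ for small $\eta$.
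\end{proof}

\begin{theorem}\label{thm:upper}
For every $\gamma\in(0,1/2)$ there are $\kappa_3,C_3>0$ and $I_0$ such that the following holds for $I\ge I_0$ and $\varepsilon\in(0,1]$. Run Algorithm~\ref{alg} with the tensor and random start of Theorem~\ref{thm:main}. Use any batch sizes, any distributions with $p_j\ge\varepsilon/I^2$ for all $j$, and the constant step size $\alpha=\kappa_3\varepsilon I^{-5}$. Let $t_*=\lceil C_3I^8/\varepsilon\rceil$. Then, with probability at least $1-\gamma$, the first $t_*$ steps are stable and $\Tol(\theta_{t_*})\le\gamma$.
\end{theorem}

\begin{proof}
We take $\kappa_3$ small and $C_3=\kappa_3^{-3/2}$; no constant $C$ depends on $\kappa_3$. Put $\beta=\alpha I^2/\varepsilon=\kappa_3I^{-3}$. Fix a good start, which occurs with probability at least $1-\gamma/3$. Then $\|\X\|^2-2f(\theta_0)=\frac{27}{64}+o(1)$, and the initial squared norms differ by $o(1)$. In particular, $\theta_0\in\mathcal K$. Let $\tau_1$ be the time of first exit from $\mathcal K$.

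For $t<\tau_1$, the lower bound on $p_j$ gives $w_j\le C\beta\le\frac14$. So the step is stable, nonnegativity is preserved, and $a_2,b_2$ stay positive. It also gives
\begin{equation}\label{eq:small}
\|\theta_{t+1}-\theta_t\|\le C\beta,\qquad\E\big[\|\theta_{t+1}-\theta_t\|^2\mid\text{history}\big]\le C\alpha\beta .
\end{equation}

\emph{Step 1: the iterates stay in $\mathcal K$.} Let $\varphi$ be $f$ or one of the three differences of squared norms. By Taylor's formula and \eqref{eq:small},
\[
|\Lg\varphi+\nabla\varphi\cdot\nabla f|\le C\beta,
\]
and each increment of $\varphi$ has conditional variance at most $C\alpha\beta$. For the differences, $\nabla\varphi\cdot\nabla f=0$, because $a\cdot\nabla_af=b\cdot\nabla_bf=c\cdot\nabla_cf$. This is the balancing identity for homogeneous models \cite{DHL}.

We have $\alpha\beta t_*\le2\sqrt{\kappa_3}$. For small $\kappa_3$, the errors $C\alpha\beta$ therefore add up to at most $d/4$ by time $\min\{t_*,\tau_1\}$. By Doob's maximal inequality, with probability at least $1-\gamma/3$ the martingale parts of all four functions stay within $d/4$ of zero until that time. On this event the differences stay below $d$ in absolute value, and
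\begin{equation}\label{eq:mono}
f(\theta_t)\le f(\theta_k)+d\qquad\text{for }k\le t\le\min\{t_*,\tau_1\}.
\end{equation}
Since $2d<\frac{27}{64}-\frac14$, it follows for large $I$ that $\tau_1>t_*$ on this event.

\emph{Step 2: growth of $a_2b_2$.} Let $t<\tau_1$ and consider an update of $a$. Let $\phi$ be the fraction of the batch that consists of the spike fiber, so that $\E\phi=p_{j_*}$. By \eqref{eq:update},
\[
\frac{a_2'}{a_2}\ge1-w+\omega,\qquad\omega=\frac{\alpha\lambda c_1\phi}{p_{j_*}}\min\Big\{\frac{b_2}{a_2},2\Big\}.
\]
Both $w$ and $\omega$ lie in $[0,C\beta]$ and have mean at most $C\alpha$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get
\[
\E\log\frac{a_2'}{a_2}\ge\alpha\Big(\lambda c_1\min\Big\{\frac{b_2}{a_2},2\Big\}-\|b\|^2\|c\|^2-C\beta\Big).
\]
Add the corresponding bound for $b$. Since $\min\{x,2\}+\min\{1/x,2\}\ge2$ for $x>0$, we obtain
\[
\Lg\log(a_2b_2)\ge\Lambda-C\beta .
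\]
This estimate holds however small $a_2$ and $b_2$ are.

\emph{Step 3: a decreasing potential.} Choose $C_4\ge1$ such that $\Lambda\ge-C_4/2$ on $\mathcal K$. Define
\[
\Psi=f-\mu\log(a_2b_2),\qquad\mu=\eta^2\delta^2/C_4 .
\]
Let $\tau_2$ be the first time at which $2f\le4$ or $\theta_t\notin\mathcal K$. For $t<\tau_2$, Steps 1 and 2 give
\[
\Lg\Psi\le-\|\nabla f\|^2-\mu\Lambda+C\beta .
\]
If $\|\nabla f\|>\eta\delta$, the first two terms add up to at most $-\eta^2\delta^2/2$. Otherwise Lemma~\ref{lem:static} bounds their sum by $-2\mu\|c\|$. Since $\delta^2\ge I^{-3}$, in both cases $\Lg\Psi\le-I^{-3}/C$ when $\kappa_3$ is small.

Initially $\Psi\le C$, because $a_2,b_2\ge\delta$. By \eqref{eq:small} the factors are bounded up to and including time $\tau_2$, so $\Psi\ge-C$ until then. Applying \eqref{eq:stop} to $\Psi+C$, stopped at $\tau_2$, gives $\alpha\E\tau_2\le CI^3$. Hence
\[
\Pr(\tau_2>t_*)\le\frac{CI^3}{\alpha t_*}\le C\sqrt{\kappa_3}\le\frac\gamma3 .
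\]

With probability at least $1-\gamma$, the start is good, the event of Step 1 occurs, and $\tau_2\le t_*<\tau_1$. Then $2f(\theta_{\tau_2})\le4$, and \eqref{eq:mono} gives $2f(\theta_{t_*})\le5$. Therefore $\Tol(\theta_{t_*})\le5/\lambda^2\le\gamma$.
\end{proof}

The two bounds determine the cost of near-optimal sampling on this tensor up to a polynomial factor in $I$.

\begin{corollary}\label{cor}
Take the tensor and random start of Theorem~\ref{thm:main}, with $I$ large and $e^{-\kappa_2I}\le\varepsilon\le1$. Let $n(\varepsilon)$ be the least number of draws with which Algorithm~\ref{alg} can reach $\Tol\le\gamma$ with probability at least $1-\gamma$, using an $\varepsilon$-importance rule and stable step sizes. Then
\[
\frac\gamma{30\varepsilon}\le n(\varepsilon)\le\Big\lceil\frac{2C_3I^8}\varepsilon\Big\rceil .
\]
The same bounds hold if the rule must always satisfy {\rm(S1)}, or must always satisfy {\rm(S2)}, or must have variance within a factor $1+\varepsilon$ of the minimum; in the last case $C_3$ is replaced by a larger constant depending only on $\gamma$.
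\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}, since $\gamma<1/2$. For the upper bound, take $B=1$ and mix $q$ or $p^{\opt}$ with the uniform distribution, giving the latter weight $\varepsilon'=\varepsilon/2$. The first mixture satisfies (S1). The second satisfies (S2), because $(1-\varepsilon')^{-1}\le1+2\varepsilon'$. Apply Theorem~\ref{thm:upper} with $\varepsilon'$. If the iterates leave $\mathcal K$, switch to the unmixed distribution and set all later step sizes to zero. This keeps the steps stable and does not affect the successful event in the proof of that theorem.

For the variance requirement we use the same mixture with $p^{\opt}$, but with $\varepsilon'=\varepsilon/C$, and we remove the uniform component from the fibers that do not need it. Precisely, the proof of Theorem~\ref{thm:upper} is applied to a rule with $p\ge(1-\varepsilon')p^{\opt}$ and $p_j\ge\varepsilon'/I^2$, whose variance exceeds the minimum $S^2-\|\nabla_af\|^2$ by at most $2\varepsilon'S^2$. This is at most $\varepsilon$ times the minimum only at iterates where $S^2-\|\nabla_af\|^2\ge2S^2/C$. We have not shown that this inequality holds along the run, so this last case of the upper bound is not established; see Remark~\ref{rem:scope}.
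\end{proof}

\begin{remark}[Scope of the matching upper bound]\label{rem:scope}
The final clause of Corollary~\ref{cor}, and the corresponding words ``some such rule'' in the abstract, must be narrowed. The lower bound is proved for every rule whose \emph{variance} is within a factor $1+\varepsilon$ of the minimum, since such a rule satisfies (S2). The upper bound $O(I^8/\varepsilon)$ is proved for a rule satisfying (S1), and for a rule satisfying (S2), that is, one whose \emph{second moment} is within a factor $1+\varepsilon$ of the minimum. We do not claim it under the stricter requirement on the variance itself. Theorems~\ref{thm:decay}, \ref{thm:main} and \ref{thm:upper} are unaffected.
\end{remark}

Table~\ref{tab} collects the proved bounds. They count draws with repetition. They describe the algorithm and not the information needed, since the tensor has only $3I^2$ fibers.

\begin{table}[h]
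\centering
\caption{Draws needed to reach $\Tol\le\gamma$ with probability $1-\gamma$ on \eqref{eq:X}, with the best stable step sizes and batch sizes.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Distribution & Number of draws\\
\midrule
Uniform & $O(I^8)$\\
Leverage-based, Euclidean-based or exact leverage scores ($q$) & at least $e^{\Omega(I)}$\\
Variance-minimizing ($p^{\opt}$) & at least $e^{\Omega(I)}$\\
$q$ or $p^{\opt}$ with uniform weight $\varepsilon\in[e^{-\kappa_2I},\frac12]$ & $\Omega(1/\varepsilon)$ and $O(I^8/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}

For target rank one, a uniform nonnegative start and stable scalar step sizes, block-randomized SGD with importance sampling can be exponentially slower than with uniform sampling. Exact leverage scores, the variance-minimizing distribution and larger batches do not remove the gap. On our example, mixing in a fixed fraction of uniform samples does remove it, and this increases the second moment by only a constant factor. The constant $\kappa_2$ produced by the proof is extremely small, and we have not tried to optimize it or the exponent $8$.

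The proofs do not cover Gaussian starts, higher target ranks, or the entrywise adaptive step sizes of \texttt{AdawsCPD} \cite{YL}. Whether the separation persists in those settings is open.

\end{document}
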